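# Limits of Exact Convex Relaxation for Obstacle-Free Trajectory Planning of a Constant-Speed Vehicle

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the limits of exact convex relaxation for a planar vehicle with constant speed, bounded turn rate, heading within ±90°, a fixed final time, and no obstacles. The cost, proposed by Liu, combines absolute terminal position errors with a quadratic lateral tracking error. We show that Liu's relaxation is exact whenever the downrange coordinate of the target is at least a threshold defined by a convex program. Below the threshold, it is exact only if the relaxed optimum saturates the turn-rate constraint almost everywhere. It can fail under the assumptions of the published exactness theorem. Our main result is that computing the optimal cost, to an accuracy given in binary, is NP-hard for every fixed positive rational speed, turn-rate bound and set of weights. This holds even when the reference has arbitrarily small offset, slope and second derivative, and the target misses the threshold by at most an arbitrarily small fraction of the path length. The forward Euler discretization is also NP-hard when the curvature of the reference is unrestricted. Both results are NP-hardness in the weak sense.**

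***Index Terms*—Trajectory planning, Exact relaxation, Dubins vehicle, Computational complexity**

## I. Introduction

An exact convex relaxation allows a nonconvex trajectory planning problem to be solved globally by a single convex program. Such relaxations are known for several classes of problems with nonconvex control constraints [2], [3], and unified sufficient conditions are given in [4]. Liu [1] applied the idea to the nonlinear kinematics of cars and UAVs. The cosine and sine of the heading are treated as variables, their unit circle is relaxed to a disk, and the objective is designed to push the solution back to the circle. One conclusion of [1] is that, without obstacles, a single second-order cone program (SOCP) solves the planning problem under mild assumptions.

Known complexity results do not prevent this conclusion from holding for all obstacle-free instances. In the open plane, shortest paths of bounded curvature are explicit [5], and the attainable path lengths between two poses are known [6]. The hardness proofs for this vehicle that we know of use obstacles [7], [8] or many waypoints [9]. Sparse nonconvex quadratic programs are hard in general, even at treewidth two [10], but there the reduction designs the quadratic form. In trajectory tracking, the quadratic part of the cost is fixed and the reference supplies only a linear term.

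In this paper, we determine how far the obstacle-free result of [1] can be taken at constant speed. We first give a necessary and sufficient condition for exactness. Apart from fully saturated solutions, the condition is that the target lies at or beyond a threshold. We then prove that the problem is NP-hard as soon as targets slightly short of the threshold are admitted. Hence, unless P = NP, no other convexification can solve that larger class in time polynomial in the input size and the number of accurate digits.

The difficulty has a physical source. A vehicle that cannot slow down must weave to avoid overshooting a near target. Small features of the reference can fix the phase of the weave at chosen times. The number of oscillations between these times is an integer, and selecting these integers encodes a partition problem.

Section II states the problem, and Sec. III characterizes exactness. The lower bounds are proved in Sec. IV, with the constructions given in the appendices. Section V contains two examples, and Sec. VI concludes.

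## II. Problem Statement

### A. Optimal control problem

Fix a speed $v>0$, a turn-rate bound $w>0$ and weights $k_1,k_2,k_3>0$. An instance consists of a final time $t_f$, a target $(x_f,y_f)$ and a bounded measurable reference $y_c(t)$. We consider

$$
\begin{aligned}
\text{Problem }\mathcal O:\quad \min\ \ &J=k_1|x(t_f)-x_f|+F(y)\\
\text{s.t. }\ &\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad |\dot\theta|\le w,\quad |\theta|\le \pi/2,\\
&x(0)=y(0)=\theta(0)=0,
\end{aligned}\tag{1}
$$

where

$$F(y)=k_2|y(t_f)-y_f|+k_3\int_0^{t_f}(y-y_c)^2\,dt. \tag{2}$$

This is the problem of [1] with the objective in Eqs. (24)–(25) of that paper, constant speed and no position constraints. We use a closed heading range so that the minimum is attained.

### B. Relaxation and discretization

With $\theta_c=\cos\theta$ and $\theta_s=\sin\theta$, the constraints become

$$\dot x=v\theta_c,\quad \dot y=v\theta_s,\quad |\dot\theta_s|\le w\theta_c,\quad \theta_c^2+\theta_s^2=1. \tag{3}$$

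Conversely, (3) makes $\arcsin(a\theta_s)$ $w$-Lipschitz for every $0<a<1$, and hence for $a=1$. The two formulations are therefore equivalent. *Problem $\mathcal R$*, the relaxation of [1], replaces the last equality by $\theta_c^2+\theta_s^2\le1$.

*Problem $\mathcal O_N$* is the forward Euler discretization with step $\Delta t=t_f/N$:

$$
\begin{gathered}
x_{j+1}=x_j+v\Delta t\,\theta_{cj},\quad y_{j+1}=y_j+v\Delta t\,\theta_{sj},\quad \theta_{cj}\ge0,\quad \theta_{cj}^2+\theta_{sj}^2=1\qquad(0\le j<N),\\
|\theta_{s,j+1}-\theta_{sj}|\le w\Delta t\,\theta_{cj}\quad(0\le j<N-1),\qquad x_0=y_0=\theta_{s0}=0 .
\end{gathered}
$$

The integral in (2) becomes $\Delta t\sum_{j=0}^N(y_j-y_{cj})^2$, and all $N+1$ reference values are listed in the input. The corresponding relaxation, *Problem $\mathcal R_N$*, is an SOCP. We call a relaxation *exact* if its optimal value equals that of the original problem.

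## III. A Sharp Threshold for Exact Relaxation

Let $\mathcal Y$ be the set of feasible profiles $y$. It is the same for Problems $\mathcal O$ and $\mathcal R$. With $\theta_s=\dot y/v$, it is described by $y(0)=\theta_s(0)=0$ and $\theta_s^2+\dot\theta_s^2/w^2\le1$. Thus $\mathcal Y$ is convex, and it is compact in $C^1$ by the Arzelà–Ascoli theorem.

For a given $y$, the relaxed value of $x(t_f)$ can be any point between

$$X^-(y)=\frac vw\int_0^{t_f}|\dot\theta_s|\,dt\qquad\text{and}\qquad X^+(y)=v\int_0^{t_f}\sqrt{1-\theta_s^2}\,dt. \tag{4}$$

The functional $X^-$ is convex and lower semicontinuous, and $X^+$ is concave and continuous. The relaxed constraint is active almost everywhere (a.e.) exactly when $x(t_f)=X^+(y)$. Hence Problem $\mathcal R$ amounts to minimizing

$$F(y)+k_1\max\{0,\;X^-(y)-x_f,\;x_f-X^+(y)\} \tag{5}$$

over $\mathcal Y$.

Since $F$ is strictly convex, (5) has a unique minimizer $y^*$, and $F$ itself has a unique minimizer $y^\circ$ in $\mathcal Y$. Define the threshold

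$$x^\circ=X^+(y^\circ)\le vt_f. \tag{6}$$

It is the downrange distance covered by a vehicle that ignores $x_f$. The same definitions, with sums, apply to the discretized problems.

*Theorem 1:*

(i) If $x_f\ge x^\circ$, every optimal solution of Problem $\mathcal R$ satisfies $\theta_c^2+\theta_s^2=1$ a.e. and solves Problem $\mathcal O$. The same holds for Problems $\mathcal R_N$ and $\mathcal O_N$, at every node.

(ii) If $x_f<x^\circ$, Problem $\mathcal R$ is exact if and only if $y^*$ satisfies $|\dot\theta_s|=w\sqrt{1-\theta_s^2}$ a.e. on $[0,t_f]$.

*Proof:* (i) Suppose that $X^+(y^*)>x_f$. The segment from $y^*$ to $y^\circ$ then contains a point $y\ne y^*$ with $X^+(y)=x_f$. At this point $F(y)<F(y^*)$ and the second term of (5) is zero, which contradicts optimality. Thus $X^+(y^*)\le x_f$, and the only optimal choice of $x(t_f)$ is $X^+(y^*)$. The discrete argument is identical.

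(ii) If the stated equality holds, the relaxed constraints force $\theta_c=\sqrt{1-\theta_s^2}$, so the relaxation is exact.

Otherwise $X^-(y^*)<X^+(y^*)$. Exactness would make $X^+(y^*)$ the point of this interval nearest to $x_f$, so that
$$X^-(y^*)<X^+(y^*)\le x_f<X^+(y^\circ).$$
A small step from $y^*$ toward $y^\circ$ strictly decreases $F$. By concavity it does not decrease $X^+$, and by convexity it keeps $X^-$ below $x_f$. This contradicts the optimality of $y^*$. ■

*Remark 1:* Part (i) needs no assumption on active constraints or on the zeros of $y-y_c$. The equality in part (ii) says that the vehicle turns at its maximum rate at almost every time at which $|\theta|<\pi/2$.

## IV. NP-Hardness Below the Threshold

We reduce from PARTITION, which is NP-complete [11]. Given positive integers $b_1,\dots,b_n$, it asks whether $\sum_i b_id_i=0$ for some $d\in\{\pm1\}^n$.

### A. A small-angle model

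Call a function $Y$ on $[0,T]$ *admissible* if $Y(0)=\dot Y(0)=0$ and $\dot Y$ is 1-Lipschitz. Write $u=\ddot Y$. For a reference $r$, let

$$Q(Y)=\int_0^T(Y-r)^2dt,\qquad K(Y)=\int_0^T\dot Y^2dt. \tag{7}$$

In the discrete model, $T=N$. A sequence is admissible if $Y_0=Y_1=0$ and its second differences $u_j=Y_{j+1}-2Y_j+Y_{j-1}$ lie in $[-1,1]$. There we put $Q=\sum_{j=0}^N(Y_j-r_j)^2$ and $K=\sum_{j<N}(Y_{j+1}-Y_j)^2$.

*Definition 1:* Let $T\ge1$ and $0<\Gamma,\lambda_0\le1$, and write
$$\mathcal L=Q-\lambda_0(K-K_0).$$
The data $(T,r,Y_f,K_0,\bar Q,\Gamma,\lambda_0)$ *encode* a PARTITION instance if the following hold.

- (Y) If the answer is yes, there is a family of admissible $Y^{(\alpha)}$, $\alpha\in[-1,1]$, continuous in $C^1$, on which $K$ takes both values $K_0\pm\Gamma$. Every member satisfies $Y^{(\alpha)}(T)=Y_f$ and $\mathcal L(Y^{(\alpha)})\le\bar Q-\Gamma$.
- (N) If the answer is no, every admissible $Y$ with $|Y(T)-Y_f|\le\Gamma$ and $|K(Y)-K_0|\le\Gamma$ has $Q(Y)\ge\bar Q+\Gamma$.

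*Lemma 1:* Let $v=w=1$. Given an encoding, let $B\ge2$ bound $T$, $\|r\|_\infty$, $|Y_f|$, $|K_0|$, $|\bar Q|$ and $1/\Gamma$. Let $0<\epsilon\le B^{-C}$, where $C$ is a sufficiently large constant depending only on the weights. Put

$$t_f=\epsilon T,\quad y_c(t)=\epsilon^2r(t/\epsilon),\quad x_f=\epsilon T-\tfrac12\epsilon^3K_0,\quad y_f=(1-\epsilon)\epsilon^2Y_f. \tag{8}$$

Then the optimal value of Problem $\mathcal O$ is at most $k_3\epsilon^5(\bar Q-\Gamma/2)$ if the answer is yes, and at least $k_3\epsilon^5(\bar Q+\Gamma/2)$ if it is no. For a discrete encoding, the same holds for Problem $\mathcal O_N$.

*Proof:* Every trajectory gives an admissible $Y(t)=\epsilon^{-2}y(\epsilon t)$. Its running cost is $k_3\epsilon^5Q(Y)$. Since $|\dot Y|\le T$, expanding $\theta_c=(1-\epsilon^2\dot Y^2)^{1/2}$ gives

$$x(t_f)-x_f=-\tfrac12\epsilon^3\,(K(Y)-K_0)+O(\epsilon^5T^5). \tag{9}$$

Conversely, if $Y$ is admissible, then $(1-\epsilon)Y$ comes from a trajectory, because $1-\epsilon\le(1-\epsilon^2T^2)^{1/2}$. This scaling changes $Q$ and $K$ by at most $\epsilon B^{O(1)}$.

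For a yes-instance, the trajectories given by $(1-\epsilon)Y^{(\alpha)}$ all have $y(t_f)=y_f$. By (9) and the intermediate value theorem, one of them also has $x(t_f)=x_f$. For that trajectory $|K-K_0|\le\epsilon B^{O(1)}$, so $Q\le\bar Q-\Gamma/2$.

For a no-instance, a trajectory with $J<k_3\epsilon^5(\bar Q+\Gamma/2)$ would have terminal errors $O(\epsilon^5B)$. By (8) and (9), its profile $Y$ would satisfy the hypotheses of (N). Then $J\ge k_3\epsilon^5(\bar Q+\Gamma)$, a contradiction. The discrete proof is the same, with sums. ■

### B. Encoding a partition problem

The continuous construction rests on an identity that measures how far a motion is from a periodic slalom about a parabola. Consider

$$\dot z=p,\qquad \dot p=u-\kappa,\qquad |u|\le1, \tag{10}$$

where $\kappa$ is a small constant. With $\operatorname{sgn}0=1$, set
$$\sigma=\operatorname{sgn}z,\qquad \omega=\sigma+\kappa,\qquad e=p^2+2\omega z,\qquad \xi=1+\sigma u\in[0,2].$$
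The *slalom of amplitude $q$* is the solution with $u=-\sigma$ that starts at $(z,p)=(0,q)$. Along it, $e=q^2$ and $\xi=0$. For parameters $(\kappa,q,\lambda)$, define

$$\gamma=\frac1{1-\kappa^2},\quad \nu=\frac{2\gamma(1+2\gamma)}{45},\quad \mu=\frac23\kappa\gamma q^2,\quad \beta=2q^2\Big(2\nu q^2-\frac\lambda3\Big). \tag{11}$$

The slalom has period $4\gamma q$. Over a period, $p^2$ has mean $q^2/3$ and $z$ has mean $-\mu$.

Fix a smooth function $\phi$ with compact support in $(0,\infty)$ such that $\phi(e)=e^{-1/2}$ on $[1/2,2]$. Let

$$S=p\,\phi(e),\qquad U=zp\left[\frac{2e+3\omega z}{15\omega^2}+\frac{2\mu}{3\omega}+\frac{2\lambda}3\right],\qquad V=U+\frac8{45}\kappa\gamma^2q^5S. \tag{12}$$

These functions are continuous in $(z,p)$. On each of the half-planes $z\ge0$ and $z\le0$, they are smooth in the state and the parameters.

*Lemma 2:* For $(\kappa,q,\lambda)$ in a fixed neighborhood of $(0,1,4/5)$, every solution of (10) satisfies, a.e.,

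$$(z+\mu)^2-\lambda p^2=\nu q^4-\frac\lambda3q^2+\beta\Big(1+\frac{q\dot S}\omega\Big)-\dot V+\Psi, \tag{13}$$

where, for an absolute constant $C$,

$$\tfrac1{10}\big[(e-q^2)^2+|z|\xi\big]\le\Psi\le C\big[(e-q^2)^2+(1+e)|z|\xi\big]. \tag{14}$$

If $\beta=0$, the gradient of $V$ at $(0,q)$ equals $(\frac23\gamma q^3,0)$ from both half-planes.

*Proof:* See Appendix A. ■

*Remark 2:* For $\kappa=0$, the slalom is a quadratic Euler perfect spline. Its extremality among periodic functions is a case of a sharp Kolmogorov-type inequality of Babenko, Kofanov and Pichugov [12]. The function $V$ plays the role of a storage function [13]. We need the explicit remainder $\Psi$, and the case $\kappa\neq0$, to join different slaloms together.

*Lemma 3:* Fix $0<\eta<1$. Every PARTITION instance has a continuous encoding in which $r$ is a $C^1$ piecewise polynomial of degree at most nine, with $O(n)$ pieces and $|\ddot r|\le\eta/2$. The number $\log B$ is polynomial in the input size. The data can be computed to any number of bits in time polynomial in that number and the input size.

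*Proof:* See Appendix B. ■

*Lemma 4:* Every PARTITION instance has a rational discrete encoding that can be written down in polynomial time.

*Proof:* See Appendix C. ■

### C. The lower bounds

In the *gap problem*, we are given an instance and rational numbers $J_1<J_2$, all in binary. We must distinguish an optimal value at most $J_1$ from one at least $J_2$.

*Theorem 2:* Fix positive rationals $v,w,k_1,k_2,k_3$ and $0<\eta<1$. The gap problem for Problem $\mathcal O$ is NP-hard, even when $y_c$ is a $C^1$ rational piecewise polynomial of degree at most nine and

$$wt_f\le\eta,\qquad x_f\ge x^\circ-\eta\,vt_f,\qquad |y_c|\le\eta v/w, \tag{15}$$

$$|\dot y_c|\le\eta v,\qquad |\ddot y_c|\le\eta vw. \tag{16}$$

*Theorem 3:* For the same fixed parameters, the gap problem for Problem $\mathcal O_N$ is NP-hard, even under (15).

*Proof of Theorems 2 and 3:* Rescaling time and length gives $v=w=1$, with other fixed rational weights. Apply Lemma 1 to the encoding of Lemma 3 or Lemma 4, using a sufficiently small rational $\epsilon$ of polynomial bit length.

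By (8) and $x^\circ\le vt_f$, condition (15) holds with $\eta/2$ in place of $\eta$. In the continuous case, so does (16), since $\dot y_c=\epsilon\dot r$ and $\ddot y_c=\ddot r$. The discrete data are rational, which proves Theorem 3.

In the continuous case, round $t_f$, the target, $y_c(0)$, $\dot y_c(0)$, and the breakpoints and coefficients of $\ddot y_c$. Integrating twice gives a rational $C^1$ reference. On bounded sets of data, the optimal value is Lipschitz in $t_f$, in the target, and in $y_c$ with the uniform norm. Polynomially many bits therefore preserve (15), (16) and at least half of the gap in Lemma 1. Choose rational $J_1<J_2$ inside the remaining gap. ■

*Remark 3:* Condition (15) gives $|\theta|\le\eta$ on every trajectory of Problem $\mathcal O$. The hardness thus has nothing to do with backward motion, and it persists if the heading constraint is removed. By (16), the reference itself uses an arbitrarily small share of the available lateral acceleration.

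*Remark 4:* Theorems 1 and 3 give a sharp transition for the discretized problem. One SOCP solves all instances with $x_f\ge x^\circ$. For any $\eta>0$, the instances with $x_f\ge x^\circ-\eta vt_f$ cannot be solved in time polynomial in the input size and the number of accurate digits, unless P = NP.

*Remark 5:* Both reductions use exponentially small horizons and cost gaps. They do not exclude algorithms that are polynomial in the inverse of the accuracy. The good trajectories in Theorem 2 have exponentially many switches, whereas Theorem 3 uses polynomially many steps but does not impose (16).

## V. Examples

### A. A target that is too close

Let $v=w=t_f=1$ and $(x_f,y_f)=(1/2,0)$. Take $k_1=k_2=100$, $k_3=1$ and $y_c\equiv-1$, as in the UAV example of [1].

The relaxed trajectory $\theta_s\equiv0$, $\theta_c\equiv1/2$ has cost 1. Every true trajectory has $|\theta(t)|\le t$, so $x(1)\ge\sin1>0.84$ and its cost exceeds 34. The relaxation is not exact.

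Assumptions 1–4 of [1] all hold here. The heading stays below $\pi/2$ in magnitude, and the original problem of [1] has only one path constraint, the turn-rate bound. The other two assumptions concern times at which $y=y_c$. There are no such times, since $|y|\le1/2$ on every relaxed trajectory.

Theorem 1 and Corollary 1 of [1] therefore need an additional hypothesis. The proof there treats the two inequalities $\pm\dot\theta_s\le w\theta_c$ as never active together. Both are active when $\theta_c=0$, which the relaxation allows. In the setting of this paper, the hypothesis $x_f\ge x^\circ$ restores the conclusion.

### B. Lane keeping

Let $y_c\equiv0$ and $y_f=0$. Then $y^\circ\equiv0$ and $x^\circ=vt_f$, so the relaxation is exact for $x_f\ge vt_f$.

For $0\le x_f<vt_f$, the relaxed vehicle slows down and has zero cost. A true trajectory of zero cost would have $y\equiv0$ and would overshoot the target. Exactness is therefore lost immediately below the threshold, for every choice of weights.

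## VI. Conclusions

For a constant-speed vehicle without position constraints, the relaxation of [1] is exact when the target is at or beyond the threshold $x^\circ$. Below the threshold, it is exact only for fully saturated solutions. High-accuracy planning becomes NP-hard when targets slightly below the threshold are admitted, even with a nearly straight reference. Unless P = NP, a different convexification cannot remove this limit in polynomial time.

## Appendix A: Proof of Lemma 2

It suffices to compute with $\sigma$ fixed, because two Lipschitz functions of time have equal derivatives a.e. on the set where they agree.

Let $W=\omega z\ge0$ and $\mathsf D=p\,\partial_z-\omega\,\partial_p$. Since $\dot p=-\omega+\sigma\xi$, the time derivative is $\mathsf D+\sigma\xi\,\partial_p$. We have $\mathsf De=0$, $\mathsf DS=-\omega\phi(e)$, and
$$\mathsf D(zp)=e-3W,\qquad \mathsf D(Wzp)=2We-5W^2 .$$
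It follows that

$$(z+\mu)^2-\lambda p^2+\mathsf DU=G(e):=\frac{2e^2}{15\omega^2}+\Big(\frac{2\mu}{3\omega}-\frac\lambda3\Big)e+\mu^2. \tag{A1}$$

The equation $(\omega-\kappa)^2=1$ gives $\omega^{-2}=\gamma-2\kappa\gamma/\omega$ and $\omega^{-1}=\gamma\omega-2\kappa\gamma$. Using also $\kappa^2\gamma^2=\gamma^2-\gamma$, we find

$$G'(q^2)=2\nu q^2-\frac\lambda3-\frac4{45}\kappa\gamma^2q^2\omega, \tag{A2}$$

$$G(q^2)+2q^2G'(q^2)=\frac23\gamma q^4+\mu^2-\lambda q^2=\nu q^4-\frac\lambda3q^2+\beta. \tag{A3}$$

Put $\zeta=2q^3G'(q^2)/\omega=q\beta/\omega-\frac8{45}\kappa\gamma^2q^5$. Expanding $G$ about $q^2$ in (A1) yields (13) with

$$\Psi=\frac{2(e-q^2)^2}{15\omega^2}+G'(q^2)\big[e-3q^2+2q^3\phi(e)\big]+\sigma\xi\,(\partial_pU-\zeta\,\partial_pS). \tag{A4}$$

The square bracket has a double zero at $e=q^2$ and a bounded second derivative, so it is $O((e-q^2)^2)$. Moreover,
$$\sigma\,\partial_pU=|z|\left[\frac{6p^2+7W}{15\omega^2}+\frac{2\mu}{3\omega}+\frac{2\lambda}3\right],$$
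$$\partial_pS=(\phi+2e\phi')-4W\phi'=O\big((e-q^2)^2+|z|\big).$$
The last estimate holds because $\phi+2e\phi'$ is bounded and vanishes on $[1/2,2]$. The quantities $G'(q^2)$, $\zeta$ and $\mu$ tend to zero as the parameters tend to $(0,1,4/5)$. This proves (14).

Finally, $\partial_pV(0,q)=0$ by the formulas above. Along the slalom, $\Psi=0$. If $\beta=0$, letting $(z,p)\to(0,q)$ along it from either side in (13), and using (A3), gives $q\,\partial_zV=\frac23\gamma q^4$. ■

## Appendix B: Proof of Lemma 3

Constants $C,c,c_0>0$ depend only on $\eta$. Constants in $O(\cdot)$ may also contain a factor polynomial in $n$.

### 1) Construction

Append to the PARTITION instance as many zeros as it has entries, and let $n$ be the new length. Thus $b_1>0$ and $b_n=0$. Put $a_i=1-\delta b_i$, where $\delta>0$ is rational and $\delta\sum b_i\le1/2$.

In a yes-instance, the signs of the zero entries can balance the other signs, so $\sum a_id_i=0$ for some $d\in\{\pm1\}^n$. In a no-instance,

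$$\Big|\sum a_id_i\Big|\ge\delta\qquad\text{for all }d\in\{\pm1\}^n. \tag{B1}$$

Let $\lambda_0=4/5$. For $\lambda=\lambda_0$, the condition $\beta=0$ reads $\nu q^2=2/15$, or $q^2=3/(\gamma(1+2\gamma))$. Then
$$\gamma q^3=\big(27/(\gamma(1+2\gamma)^3)\big)^{1/2}=1-\tfrac32\kappa^2+O(\kappa^4),$$
which is strictly decreasing for $\kappa\ge0$. Choose $\kappa_i\ge0$ and $q_i$ with $\beta=0$ and $\gamma_iq_i^3=a_i$. A subscript $i$ on $\gamma,\nu,\mu,V$ refers to the parameters $(\kappa_i,q_i,\lambda_0)$. We have $\kappa_n=0$ and $\kappa_1\ge c\sqrt\delta$.

Let $\bar\kappa=\max\kappa_i$. We choose three parameters in this order:

- a rational constant $\eta_1>0$ that is sufficiently small relative to $\eta$;
- $\delta$, with $1/\delta$ polynomial in $n$ and $\sum b_i$, so that $n\bar\kappa$ is below a sufficiently small constant;
- an integer $M$ that is a sufficiently large polynomial in $n$ and $1/\delta$.

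Divide $[0,T]$ into consecutive legs $I_i=[t_{i-1},t_i]$, $1\le i\le n$, of lengths
$$L_i=4\gamma_iq_i\,(M+\tfrac12).$$
Each leg thus holds $M+\frac12$ periods of its preferred slalom.

Let $\rho$ be continuous, with $\rho(0)=0$, $\dot\rho(0)=-q_1$ and $\ddot\rho=\kappa_i$ on $I_i$, and let $\dot\rho$ jump by $q_i-q_{i+1}$ at $t_i$. For $1\le i\le n$ and $|s|\le1$, with $s\le0$ if $i=n$, define
$$\Pi(t_i+s)=(1-s^2)^4\big(\eta_1s+c_{i1}s_++c_{i2}s_+^2+c_{i3}s_+^3\big),\qquad s_+=\max(s,0).$$
Set $\Pi=0$ elsewhere. In the interior of $I_i$, the reference is

$$r=\rho+\lambda_0\kappa_i-\mu_i-\ddot\Pi. \tag{B2}$$

For $i<n$, the coefficients are given by
$$c_{i1}=\lambda_0(q_i-q_{i+1})+\tfrac13(a_{i+1}-a_i),$$
$$2c_{i2}=\lambda_0(\kappa_{i+1}-\kappa_i)-(\mu_{i+1}-\mu_i),\qquad 6(c_{i3}-4c_{i1})=q_i-q_{i+1}.$$
The last two equations make $r$ and $\dot r$ continuous. Since $|c_{ij}|\le C\bar\kappa$, our choices give $|\ddot r|\le\eta/2$. They also ensure that $\Pi(t_i+s)$ has the sign of $s$ for $|s|<1$, with $|\Pi(t_i+s)|\ge c|s|$ for $|s|\le1/2$.

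Finally, set
$$Y_f=\rho(T),\qquad K_0=\int_0^T\dot\rho^2dt+\sum_iL_i\big(q_i^2/3+2\kappa_i\mu_i\big),\qquad \Gamma=M^{-6}.$$

### 2) Decomposition of the cost

For an admissible $Y$, let $z=Y-\rho$ and $p=\dot z$. On $I_i$ they satisfy (10) with $\kappa=\kappa_i$. Put $z_i=z(t_i)$ and $\tilde p_i=p(t_i^-)-q_i$. For $i<n$ we also have $\tilde p_i=p(t_i^+)-q_{i+1}$. The initial state is $(0,q_1)$. Integration by parts gives

$$K-K_0=\sum_iH_i-2\sum_{i<n}(q_i-q_{i+1})z_i+2\dot\rho(T)z_n, \tag{B3}$$

where
$$H_i=\int_{I_i}\big[p^2-q_i^2/3-2\kappa_i(z+\mu_i)\big]dt .$$

Let $P=2\int_0^T(|\Pi|+\Pi u)\,dt$, and let $P_i\ge0$ be its part over $|t-t_i|\le1$. Expand $Q$ using (B2), and integrate $2\ddot\Pi z$ by parts twice on each leg, noting that $\Pi(t_i)=0$. Up to a constant independent of $Y$, the functional $\mathcal L$ equals
$$\sum_i\int_{I_i}\big[(z+\mu_i)^2-\lambda_0p^2\big]dt+P+2\sum_{i<n}\big[\lambda_0(q_i-q_{i+1})-c_{i1}\big]z_i+2\big[\eta_1-\lambda_0\dot\rho(T)\big]z_n .$$

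Apply Lemma 2 on each leg, and put $D_i=\int_{I_i}\Psi\,dt$. Define
$$R_i(z,\tilde p)=V_i(z,q_i+\tilde p)-V_i(0,q_i)-\tfrac23a_iz .$$
The choice of $c_{i1}$ cancels the terms linear in $z_i$ for $i<n$, and we obtain

$$\mathcal L=Q_0+\sum_iD_i+P+\sum_{i=1}^n\Theta_i . \tag{B4}$$

Here $\Theta_i=(R_{i+1}-R_i)(z_i,\tilde p_i)$ for $i<n$, and
$$\Theta_n=2[\eta_1-\lambda_0\dot\rho(T)]z_n-V_n(z_n,p(T)).$$
The constant $Q_0$ is a sum of integrals of known piecewise polynomials. We complete the data with
$$A=\tfrac8{15}\sum_ia_i,\qquad \bar Q=Q_0+(A+\delta^2/6)/M .$$
All data can be computed by bisection, square roots and arithmetic, within the bounds stated in the lemma.

Every admissible $Y$ has $|p|\le CT$ and $|z|\le CT^2$. Since $\kappa_n=0$, the function $V_n$ contains the factor $z$. Hence $|z_n|\le\Gamma$ implies $\Theta_n=O(M^{-3})$.

By Lemma 2, each $R_i$ and its one-sided gradients vanish at the origin. Smooth dependence on $\kappa$ and formula (12) then give, for $i<n$,

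$$|\Theta_i|\le C\bar\kappa\,(z_i^2+\tilde p_i^2)\quad\text{if }|z_i|,|\tilde p_i|\le1,\qquad\quad |\Theta_i|\le C\bar\kappa\,(1+e(t_i^-))^{5/2}\quad\text{always}. \tag{B5}$$

### 3) Estimates at the junctions

Consider a unit interval inside $I_i$ on which $E=\int\Psi\,dt\le c_0$, where $c_0$ is small. We claim that on this interval

$$|e-q_i^2|\le C\sqrt E,\qquad \operatorname{meas}\{|z|\le h\}\le Ch\quad(h>0). \tag{B6}$$

Indeed, $\dot e=2p\sigma\xi$, so $\sqrt e$ is 2-Lipschitz. By (14), a small $c_0$ forces $e$ to be uniformly close to $q_i^2$. Thus $|p|\ge1/2$ wherever $|z|$ is small. As $p$ is 2-Lipschitz, the measure bound follows.

Consequently $\int\xi\,dt\le Ch+10E/h$ for every $h>0$, and so $\int\xi\,dt\le C\sqrt E$. This bounds the oscillation of $e$ by $C\sqrt E$. Together with $\int(e-q_i^2)^2dt\le10E$, it proves (B6).

Now let $E_i=P_i+\int_{|t-t_i|\le1}\Psi\,dt$, and suppose that $E_i\le c_0$. At a time $t_i+s$ with $sz<0$, we have $\xi=1-u\operatorname{sgn}s$, while the integrand of $P$ is $2|\Pi|(1+u\operatorname{sgn}s)$. The two factors containing $u$ add up to 2. Hence

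$$\int_{\{|s|\le1/2,\ sz<0\}}\min(|s|,|z|)\,ds\le CE_i. \tag{B7}$$

By (B6), $|z|\le1$ and $|p|\le2$ near $t_i$. For $|s|\le|z_i|/4$, the function $z$ therefore keeps its sign and satisfies $|z|\ge|s|$. If $i<n$ and $z_i\ne0$, then $sz<0$ on one side of $t_i$, so (B7) gives $z_i^2\le CE_i$.

Next, (B6) gives $|p(t_i^-)^2-q_i^2|\le C(\sqrt{E_i}+|z_i|)$. If $p(t_i^-)$ were negative, then $z(t_i+s)\ge1/10$ for $-1/2\le s\le-1/4$, contradicting (B7). This argument uses only the left side of $t_i$, so it also applies to $i=n$ when $|z_n|\le\Gamma$. We conclude that

$$z_i^2+\tilde p_i^2\le CE_i\quad(i<n),\qquad\quad |\tilde p_n|\le C(\sqrt{E_n}+|z_n|). \tag{B8}$$

In particular, $|\Theta_i|\le C\bar\kappa E_i$ when $i<n$ and $E_i\le c_0$.

Suppose instead that $E_i>c_0$, and put $h=\sqrt{e(t_i^-)}\le CnL_i$. If $h\ge4$, then $\sqrt e\ge h/2$ on a part of $I_i$ of length at least $\min(h/4,L_i)\ge h/(Cn)$. Thus $h^5\le C(1+nD_i)$ for any value of $h$.

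In both cases, (B5) and the smallness of $n\bar\kappa$ give

$$|\Theta_i|\le Cn\bar\kappa\,(D_i+D_{i+1}+P_i)\le\tfrac14(D_i+D_{i+1}+P_i)\qquad(i<n). \tag{B9}$$

### 4) Counting oscillations

Let $Y$ satisfy $|z_n|\le\Gamma$, $|K-K_0|\le\Gamma$ and $Q<\bar Q+\Gamma$. By (B4) and (B9), $\sum D_i+P=O(1/M)$. By (B6) and (B8),

$$z_i,\quad \tilde p_i,\quad \sup_{I_i}|e-q_i^2|\quad\text{are all }O(M^{-1/2}). \tag{B10}$$

On the annulus $1/2\le e\le2$, we have $S=\pm1$ where $z=0$. The form $-dS/\omega$ therefore has local Lipschitz primitives. Its integral over one turn is $2/(1+\kappa_i)+2/(1-\kappa_i)=4\gamma_i$. Both ends of leg $i$ are near $(0,q_i)$, so there is an integer $m_i$, the number of turns, such that

$$\int_{I_i}(-\dot S/\omega)\,dt=4\gamma_im_i+O(M^{-1/2}). \tag{B11}$$

On the annulus we also have $-\dot S/\omega=e^{-1/2}-2|z|\xi e^{-3/2}$. By (14) and the Cauchy–Schwarz inequality,
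$$4\gamma_im_i-L_i/q_i=O\big(1+\sqrt{L_iD_i}\big)=O(1).$$
Hence the odd integers $d_i=2(m_i-M)-1$ are $O(1)$.

### 5) The cost of a given number of oscillations

This step applies to any admissible $Y$ with $|z_n|\le\Gamma$, (B10) and $d_i=O(1)$. Let $|\tau|\le1$, and put $\lambda=\lambda_0+\tau/M$ and $\hat q_i=L_i/(4\gamma_im_i)$. Then

$$\hat q_i^2-q_i^2=-q_i^2d_i/M+O(M^{-2}). \tag{B12}$$

We apply Lemma 2 on $I_i$ a second time, with parameters $(\kappa_i,\hat q_i,\lambda)$, to
$$\hat z=z+\mu_i-\hat\mu_i+\tau\kappa_i/M .$$
Hats mark the quantities of this second application. The shift $\hat z-z$ is a constant of size $O(1/M)$, so the number of turns is unchanged. Since $\hat\beta=O(1/M)$, formula (B11) for $\hat z$ shows that the $\hat\beta$ term in (13) integrates to $O(M^{-3/2})$.

The increments of $\hat V_i(\hat z,p)$ and $V_i(z,p)$ over $I_i$ also differ by $O(M^{-3/2})$. To see this, separate the change of parameters from the shift. The change of parameters adds a function with Lipschitz constant $O(1/M)$, and the two end states are $O(M^{-1/2})$ apart. The shift adds $\frac23a_i(\hat z-z)+O(M^{-3/2})$ at each end, by the last claim of Lemma 2.

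Subtracting the two integrated identities, and using $\lambda_0/3=2\nu_iq_i^2$, gives
$$D_i-\frac\tau MH_i=\hat D_i+L_i\Big[\nu_i(\hat q_i^2-q_i^2)^2-\frac{\tau(\hat q_i^2-q_i^2)}{3M}-\frac{\tau^2\kappa_i^2}{M^2}\Big]+O(M^{-3/2}).$$
Combining this with (B3), (B4) and (B12), we obtain

$$\mathcal L-\frac\tau M(K-K_0)=Q_0+Z+\frac1M\sum_i\Big(\frac8{15}a_id_i^2+\frac43\tau a_id_i-4\gamma_iq_i\kappa_i^2\tau^2\Big)+O(M^{-3/2}), \tag{B13}$$

where $Z=\sum_i\hat D_i+P+\sum_{i<n}\Theta_i$.

### 6) No-instances

Suppose that some $Y$ violates (N), so that steps 4 and 5 apply. We first show that $Z\ge-O(M^{-2})$.

We have $e-q_i^2=\hat e-\hat q_i^2+O(1/M)$. Where $|z|>2|\hat z-z|$, we have $|z|\xi\le2|\hat z|\hat\xi$. By (B6), the remaining times in the window $|t-t_i|\le1$ have measure $O(1/M)$, and there $|z|\xi=O(1/M)$. Thus (14) gives
$$E_i\le C(\hat D_i+\hat D_{i+1}+P_i)+O(M^{-2})\qquad(i<n).$$
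Since $|\Theta_i|\le C\bar\kappa E_i$ and $\bar\kappa$ is small, the bound on $Z$ follows.

If some $|d_i|\ge3$, take $\tau=0$. The sum in (B13) is then at least $A+2$. Otherwise $d\in\{\pm1\}^n$, and we take $\tau=\delta\operatorname{sgn}\sum a_id_i$. By (B1) and $\sum4\gamma_iq_i\kappa_i^2\le1$, the sum is at least $A+\delta^2/3$. In either case,
$$Q\ge Q_0+(A+\delta^2/3)/M-O(M^{-3/2})>\bar Q+\Gamma .$$
This contradiction proves (N).

### 7) Yes-instances

Choose $d\in\{\pm1\}^n$ with $\sum a_id_i=0$. Put $m_i=M+(d_i+1)/2$ and $\tau=0$. On $I_i$, let $\hat z$ consist of $m_i$ full periods of the slalom of amplitude $\hat q_i$. On $I_1$ only, add the constant $\alpha M^{-3/2}$, where $\alpha\in[-1,1]$.

The corresponding state $(z,p)$ misses $(0,q_i)$ by $O(1/M)$ at both ends of $I_i$. We correct this by moving the first two and the last two interior switching times. Moving a switch at time $t'$ by $h$ changes the state at a later time $t$ by $\pm2h\,(t-t',1)+O(h^2)$. Consecutive switches are about two time units apart, so their effects are uniformly independent.

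By the inverse function theorem, moves of size $O(1/M)$, continuous in $\alpha$, make both end states exactly $(0,q_i)$. They leave the motion unchanged outside the first and last two periods of the leg.

The legs now join into an admissible $Y^{(\alpha)}$ with $Y^{(\alpha)}(T)=Y_f$ and all $\Theta_i=0$. Its control equals $-\operatorname{sgn}\Pi$ wherever $\Pi\ne0$, so $P=0$.

In a period where the state and the switching times differ from those of the slalom by $O(h)$, the factor $\hat\xi$ is nonzero only on a set of measure $O(h)$, on which $|\hat z|=O(h)$. By (14), such a period contributes $O(h^2)$ to $\hat D_i$. Hence $\hat D_i=O(M\cdot M^{-3}+M^{-2})$, and (B13) gives
$$\mathcal L(Y^{(\alpha)})=Q_0+A/M+O(M^{-3/2})\le\bar Q-\Gamma .$$

Finally, (B3), (B12) and the mean values of the slalom give
$$K(Y^{(\alpha)})-K_0=-\tfrac43\sum_ia_id_i-2\kappa_1L_1\,\alpha M^{-3/2}+O(1/M).$$
The first term is zero, and $2\kappa_1L_1M^{-3/2}\ge c\sqrt{\delta/M}$. Thus $K$ takes both values $K_0\pm\Gamma$, which proves (Y). ■

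## Appendix C: Proof of Lemma 4

Here $\lambda_0=1$, $\delta=1/(2\sum b_i)$, and all constants are absolute. Let $K(f,g)$ be the symmetric bilinear form of $K$, and put
$$\mathcal A(f,g)=\sum_jf_jg_j-K(f,g).$$
Let $m$ be an even integer of order $\log(n/\delta)$, with a sufficiently large constant, and let $\vartheta=(3/5)^{m/2}$.

### 1) Cells

A *cell* with center $j_0$ has *knots* at $j_0\pm(1+20l)$, $0\le l\le m$. Cover $[1,N]$ by $n$ consecutive cells that share their end knots, so that $N=1+n(40m+2)$. Let $\mathcal S$ be the space of sequences that vanish at 0 and 1 and are affine between consecutive knots.

In the hat-function basis of $\mathcal S$, the form $\mathcal A$ is tridiagonal. An interval of length $\ell$ between knots contributes $(2\ell^2-5)/(6\ell)$ to each of its two diagonal entries and $(\ell^2+5)/(6\ell)$ to the off-diagonal entry. These values are $53/8$ and $27/8$ for $\ell=20$, and $1/4$ and $3/4$ for $\ell=2$. The last diagonal entry has an additional $1/2$.

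In every row, the off-diagonal entries therefore sum to at most $3/5$ of the diagonal entry and fall short of it by at least $11/4$. In particular,

$$\mathcal A(f,f)\ge\|f\|_\infty^2\qquad(f\in\mathcal S). \tag{C1}$$

Let $\mathbf 1^i$ be the unit sequence at the center of cell $i$. Then $\mathcal A(\mathbf 1^i,\mathbf 1^i)=-1$, and $K(\mathbf 1^i,f)=0$ for $f\in\mathcal S$. Choose $f^i\in\mathcal S$, supported in the interior of cell $i$, so that
$$h^i=f^i-\tfrac12\mathbf 1^i$$
is $\mathcal A$-orthogonal to the hats at the interior knots of that cell.

The right-hand side of this linear system is $1/4$ at the two central knots and zero elsewhere. Diagonal dominance gives $\|f^i\|_\infty\le1/11$, and the row of a central knot gives $\|f^i\|_\infty\ge1/44$. The Jacobi series for the solution shows that $f^i$ is $O((3/5)^l)$ at the knots $j_0\pm(1+20l)$. We obtain the following facts.

- The sequences $f^i$ and $h^i$ are symmetric about the center. Those of different cells are orthogonal for both $\mathcal A$ and $K$.
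- The second difference of $h^i$ is 1 at the center, at most $0.6$ in magnitude at the knots, and zero elsewhere. That of $f^i$ is at most $0.1$ in magnitude. At the end knots, both are at most $1/220$ in magnitude.
- $\mathcal A(h^i,h^i)=-a$, where $a=\frac14+\mathcal A(f^i,f^i)$ and $0\le\mathcal A(f^i,f^i)=\frac12f^i_{j_0}<1$.
- $|\mathcal A(h^i,f)|\le C\vartheta^2\|f\|_\infty$ for $f\in\mathcal S$, since only the hats at the two end knots contribute.
- $\chi:=K(f^i,h^i)=K(f^i,f^i)\ge\|f^i\|_\infty^2/N\ge1/(44^2N)$.

The numbers $a$ and $\chi$ do not depend on $i$.

### 2) Data

Call a node in $[1,N]$ *pinned* if it is neither a knot nor a center. Set $\bar u_j=-1$ at the pinned nodes in the left half of each cell, $\bar u_j=1$ at those in the right half, and $\bar u_j=0$ elsewhere. Let $\bar Y$ be the admissible sequence with these second differences. Summation by parts and symmetry give $K(\bar Y,h^i)=K(\bar Y,f^i)=0$.

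For $d\in[-1,1]^n$, put
$$Y^d=\bar Y+\delta\sum_ib_if^i+\sum_id_ih^i .$$
Let $Y_f=\bar Y_N$ and $K_0=K(Y^0)+\sum_iK(h^i,h^i)$. Then

$$K(Y^d)=K_0+2\delta\chi\sum_ib_id_i\qquad(d\in\{\pm1\}^n). \tag{C2}$$

Let $P(Y)=\sum_{j\text{ pinned}}(1-\bar u_ju_j)$. Define $r$ and $Q_0$ by the polynomial identity

$$\mathcal L(Y)=Q_0+na+\mathcal A(Y-Y^0,Y-Y^0)+N^5P(Y). \tag{C3}$$

The quadratic parts of the two sides agree. The linear parts determine $r$, and the constant parts then determine $Q_0$. Set $\bar Q=Q_0+2\vartheta^2$ and $\Gamma=\vartheta^2$. All data are rational and computable in polynomial time.

### 3) Yes-instances

Take $d\in\{\pm1\}^n$ with $\sum b_id_i=0$, and let $Y^{(\alpha)}=Y^d+\alpha\vartheta f^1$. These sequences are admissible, end at $Y_f$, and have $P=0$. By (C3),
$$\mathcal L(Y^{(\alpha)})=Q_0+\alpha^2\vartheta^2\mathcal A(f^1,f^1)\le\bar Q-\Gamma .$$
Moreover,
$$K(Y^{(\alpha)})-K_0=2\alpha\vartheta\chi\,(d_1+\delta b_1)+\alpha^2\vartheta^2\chi .$$
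Since $|d_1+\delta b_1|\ge1/2$ and $\vartheta\le\min(1,\chi)/2$, this takes both values $\pm\Gamma$. Thus (Y) holds.

### 4) No-instances

Suppose that an admissible $Y$ violates (N). Then $\mathcal L(Y)\le Q_0+4\vartheta^2$.

Let $d_i\in[-1,1]$ be the second difference of $Y$ at center $i$. Let $g$ satisfy $g_0=g_1=0$ and have second differences $u_j-\bar u_j$ at the pinned nodes and zero elsewhere. Then $Y=Y^d+f+g$ with $f\in\mathcal S$, and $\|g\|_\infty\le NP$.

All these sequences are $O(N^2)$, so deleting $g$ changes the quadratic term in (C3) by $O(N^4P)$. Using (C1) and the facts of step 1, we obtain
$$4\vartheta^2\ge a\sum_i(1-d_i^2)+\|f\|_\infty^2+P-O(nN^2\vartheta^2).$$
Hence $Y$ is within $N^{O(1)}\vartheta$ of some $Y^{d'}$ with $d'\in\{\pm1\}^n$. By (C2),
$$|K(Y)-K_0|\ge2\delta\chi-N^{O(1)}\vartheta>\Gamma,$$
where the last inequality holds by the choice of $m$. This contradiction proves (N). ■

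## References

[1] X. Liu, "Convergence-guaranteed trajectory planning for a class of nonlinear systems with nonconvex state constraints," *IEEE Transactions on Aerospace and Electronic Systems*, doi: 10.1109/TAES.2021.3131140.

[2] B. Açıkmeşe and L. Blackmore, "Lossless convexification of a class of optimal control problems with non-convex control constraints," *Automatica*, vol. 47, no. 2, pp. 341–347, 2011.

[3] M. W. Harris and B. Açıkmeşe, "Lossless convexification of non-convex optimal control problems for state constrained linear systems," *Automatica*, vol. 50, no. 9, pp. 2304–2311, 2014.

[4] R. Yang, W. Wen, P. Yang, Z. Zhao, and F. Huang, "Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems," PolyU Institutional Research Archive, handle 10397/118404.

[5] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

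[6] Z. Chen, K. Wang, and Y. Lu, "Elongation of curvature-bounded path," arXiv:2109.02125, 2021.

[7] J. Reif and H. Wang, "The complexity of the two dimensional curvature-constrained shortest-path problem," in *Workshop on the Algorithmic Foundations of Robotics*, 1998, pp. 49–57.

[8] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk, "Hardness results for two-dimensional curvature-constrained motion planning," in *Canadian Conference on Computational Geometry*, 2011.

[9] J. Le Ny, E. Feron, and E. Frazzoli, "On the Dubins traveling salesman problem," *IEEE Transactions on Automatic Control*, vol. 57, no. 1, pp. 265–270, 2012.

[10] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595, 2026.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco: Freeman, 1979.

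[12] V. F. Babenko, V. A. Kofanov, and S. A. Pichugov, "Exact Kolmogorov-type inequalities with bounded leading derivative in the case of low smoothness," *Ukrains'kyi Matematychnyi Zhurnal*, vol. 53, no. 10, pp. 1299–1308, 2001.

[13] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.
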